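# Approximating Pareto optimal multi-robot arrival times: a sharp threshold at half the radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers any number of unit-ball robots in a fixed dimension $d\ge2$. The robots have fully actuated first-order dynamics with comparable speeds, and each has its own obstacles. We ask how closely their Pareto optimal arrival times can be matched, in time polynomial in the number of robots and the horizon, by a plan for robots of a smaller radius $r$. When goals are reserved for their owners, the answer changes sharply at $r=1/2$. For $r<1/2$, a randomized algorithm matches all arrival times simultaneously within a constant factor. For $r>1/2$, every constant factor is NP-hard, even for the makespan. As $r\to0$, the factor tends to $1$ uniformly in the number of robots and the environment, and goals need not be reserved. For state-independent dynamics the factor is $1+O(r\log^2(1/r))$, and $1+\Omega(r)$ is NP-hard when robots may have different velocity sets and several goal points.

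**Index Terms:** multi-robot motion planning, Pareto optimality, approximation algorithms, resource augmentation

## I. Introduction

When several robots share a workspace, one can often arrive earlier only by delaying another. Time-optimal planning for a team is therefore described by a Pareto frontier of arrival-time vectors. Zhao and Zhu [1] approximate this frontier by set-valued value iteration. Their grid lies in the joint state space, so its size is exponential in the number $N$ of robots, and they leave more efficient computation as future work. Some relaxation of the problem is to be expected, since even the feasibility of coordinated motion is PSPACE-hard in general [2].

A standard relaxation compares the returned plan with the best plan for somewhat larger robots. Dayan et al. [3] obtain near-optimal plans in this sense from a product roadmap. Agarwal, Holmgren and Steiger [4] approximate the total path length within $1+\epsilon$, against robots of radius $1+\epsilon$, in time $(N/\epsilon)^{O(N^2)}n^{O(N)}$ for a polygon with $n$ vertices. Both methods remain exponential in $N$.

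Polynomial-time guarantees for labeled robots are known in narrower settings. Demaine et al. [5] approximate the makespan within a constant factor for separated discs without obstacles. Solomon and Halperin [6] allow obstacles, provided that every start and goal has a *revolving area* in which a parked robot can let another pass. Under this assumption, Agarwal et al. [7] approximate the total path length within a constant factor. In these two papers the robots travel one at a time, so arrival times are not approximated.

In packet routing, Leighton, Maggs and Rao [8] showed that congestion and path length determine the makespan up to a constant factor. Srinivasan and Teo [9] combined this with linear programming to select the paths, and Rothvoß [10] simplified the scheduling argument. Packets, however, can share a node, whereas a waiting robot occupies space and obstructs others. On the negative side, job shops admit no constant-factor approximation [11], and a version of bidirectional single-track scheduling is APX-hard [12].

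*Contribution statement:* We determine, apart from one boundary value, how much the robots must shrink before the Pareto frontier can be approximated in time polynomial in $N$ and the horizon. The robots are balls with fully actuated first-order dynamics. As in [1], each has its own obstacle region. The benchmark has radius $1$, the returned plan has radius $r$, and the factor applies to the arrival time of every robot.

| Radius | Achievable factor | NP-hard factor |
|---|---|---|
| $r>1/2$, reserved goals | | every constant |
| $r<1/2$, reserved goals | a constant | |
| $r\to0$, Lipschitz dynamics | $1+O(r^{1-1/d}\log\frac1r)$ | $1+\Omega(r)$ |
| $r\to0$, state-independent dynamics | $1+O(r\log^2\frac1r)$ | $1+\Omega(r)$ |

The constants do not depend on $N$, the horizon or the obstacles. The upper bounds apply in particular to a common workspace. The first lower bound uses robot-specific obstacles, and the second uses robot-specific velocity sets and several goal points per robot. To our knowledge, no constant-factor guarantee of this kind was known for labeled robots among general obstacles, even for the makespan. The algorithm takes its outline from [8], [9]. The new work is to turn such schedules into collision-free continuous motion, both up to the critical radius and with almost no loss of time, and to prove the matching lower bounds.

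## II. Problem Formulation

Let $\mathcal V=\{1,\dots,N\}$, and let $\mathcal B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$. Robot $i$ has a closed workspace $W_i\subseteq\mathbb R^d$, a start $s_i$, a finite nonempty goal set $G_i$, and dynamics
$$\dot x_i(\tau)\in F_i(x_i(\tau)).\tag{1}$$

A *plan of radius $r$* is a family of solutions $x_i:[0,\infty)\to\mathbb R^d$ of (1), with $x_i(0)=s_i$, such that at all times
$$x_i(\tau)+r\mathcal B\subseteq W_i,\qquad \|x_i(\tau)-x_j(\tau)\|\ge2r\quad(i\ne j).$$
It *meets* $t\in(0,\infty)^N$ if each $x_i$ rests at a point of $G_i$ from time $t_i$ on. Let $E_r$ be the set of vectors met by plans of radius $r$. The set $E_1$ plays the role of the epigraphical profile in [1], with safety distance $2$. The minimal points of its closure are the Pareto optimal arrival-time vectors.

With $N$ objectives the frontier is too large to list, so we use the gap formulation of Papadimitriou and Yannakakis [13].

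**Definition II.1.** An *$(r,A)$-planner* receives an instance and a vector $t$. It either reports correctly that $t\notin E_1$, or returns a plan of radius $r$ that meets $At$. It is *polynomial* if its expected running time is polynomial in the input size and $\max_it_i$.

Running time counts arithmetic operations, random draws, and tests of whether a ball lies in $W_i$ or a vector lies in $F_i(x)$.

## III. Assumptions and Notations

The parameters $d\ge2$, $m\in(0,1]$ and $l\ge0$ are fixed. The following two conditions are assumed throughout.

- **(A1)** Each $F_i(x)$ is compact and convex, and $m\mathcal B\subseteq F_i(x)\subseteq\mathcal B$. The map $F_i$ is $l$-Lipschitz on $\mathbb R^d$ in the Hausdorff distance.
- **(A2)** The unit balls around $s_i$ and the points of $G_i$ lie in $W_i$. Starts of different robots are at least $2$ apart, and so are goals of different robots.

The third condition is used only where stated. It is built into the free regions of [1].

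- **(A3)** *Reserved goals.* For $i\ne j$, the set $W_i$ is disjoint from the open unit balls around the points of $G_j$.

Define $\|v\|_{i,x}=\min\{\lambda\ge0:v\in\lambda F_i(x)\}$. By (A1), this gauge is convex and positively homogeneous, and
$$\|v\|\le\|v\|_{i,x}\le\frac{\|v\|}m,\qquad \|v\|_{i,y}\le\Big(1+\frac lm\|x-y\|\Big)\|v\|_{i,x}.\tag{2}$$
The *pace* of a curve $x$ of robot $i$ is $\operatorname{ess\,sup}\|\dot x\|_{i,x}$. Curves of pace at most $\lambda$ satisfy (1) after all are slowed down by the factor $\lambda$. A point or curve has *clearance* $c$ if its closed $c$-neighborhood lies in $W_i$.

A *cell* is a cube $z+[0,1)^d$ with $z\in\mathbb Z^d$. Constants in $O(\cdot)$ depend only on $d,m,l$, except that in Theorem IV.1 and the results leading to it they may also depend on $r$.

We use a clearance budget $\delta$, an accuracy $\epsilon$ and a time step $\Delta$.

- For Theorem IV.1, $\delta=\min\{\frac1{20},\frac12-r\}$. For Theorem IV.2, $\delta=\frac1{20}$.
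- The accuracy $\epsilon$ is a power of $1/2$ with $\epsilon\le\epsilon_0$. The constant $\epsilon_0\le1/8$ is a power of $1/2$, small enough that every pace bound $1+O(\epsilon)$ below is at most $2$.
- The step is $\Delta=\min\{\delta/4,\epsilon/l\}$, with $\Delta=\delta/4$ if $l=0$.

Suppose that $x$ has pace at most $\lambda\le2$ on $[a,b]$, that $b-a\le\Delta$, and that $\|y-x(a)\|\le3\Delta$. Integrating (2) gives
$$\|x(b)-x(a)\|_{i,y}\le(1+5\epsilon/m)\,\lambda\,(b-a).\tag{3}$$

## IV. Algorithm Statement and Performance Guarantee

### A. Algorithm statement

The algorithm never forms the joint state space.

**Algorithm 1** (input: deadlines $t$ and radius $r$)

1. *Relaxation.* Solve a linear program that gives each robot a random trajectory meeting its deadline, with a bounded expected number of robots per cell. If it is infeasible, report $t\notin E_1$.
2. *Selection.* Group the robots by the dyadic scale of their deadlines. Shortcut the trajectories and select one per robot.
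3. *Retiming.* Give each robot a slowly varying delay that spreads out the visits to every cell.
4. *Separation.* For a constant factor, advance the robots between well-separated stopping points, pushing others aside on the way. For a factor near $1$, add small spatial offsets instead.

### B. Performance guarantee

**Theorem IV.1.** For every $r\in(0,1/2)$ there are a constant $A=A(d,m,l,r)$ and a polynomial $(r,A)$-planner for instances satisfying (A1)–(A3).

**Theorem IV.2.** There is $r_0=r_0(d,m,l)>0$ such that, for $0<r\le r_0$, instances satisfying (A1) and (A2) have a polynomial $(r,A)$-planner with
$$A=1+O\big(r^{1-1/d}\log(1/r)\big).$$
If $l=0$, one can take $A=1+O(r\log^2(1/r))$. The running time is also polynomial in $1/r$.

**Theorem IV.3.** The following hold in every dimension $d\ge2$.

(a) For all fixed $r\in(1/2,1]$ and $A\ge1$, it is NP-hard to distinguish $T\mathbf 1\in E_1$ from $AT\mathbf 1\notin E_r$. This holds under (A1)–(A3), with $F_i=\mathcal B$, one goal point per robot, robot-specific workspaces, and $T$ polynomial in $N$.

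(b) There are constants $m,c,T>0$ such that, for every fixed $r\in(0,1]$, it is NP-hard to distinguish $T\mathbf 1\in E_1$ from $(1+cr)T\mathbf 1\notin E_r$. This holds under (A1) and (A2), with $l=0$, no obstacles, robot-specific velocity sets, and goal sets of bounded size.

The same analysis shows that the frontier is approximately convex.

**Corollary IV.1.** There is a factor $A'$, equal to $O(1)$ in the setting of Theorem IV.1 and to $1+O(r^{1/4})$ in that of Theorem IV.2, such that
$$A'\operatorname{conv}(E_1)\subseteq E_r.$$
Suppose also that $s_i\notin G_i$ for all $i$. Given weights $\omega_i\ge0$ and a horizon $T$ with $T\mathbf 1\in E_1$, one can compute a plan of radius $r$ whose weighted sum of arrival times is at most
$$A'\inf\Big\{\sum_i\omega_it_i:\ t\in E_1,\ \max_it_i\le T\Big\}.$$
The expected running time is polynomial in the input size and $T$.

### C. Discussion

The value $1/2$ is the largest radius at which two robots can pass in a corridor built for one unit robot. Theorem IV.1 shows that room to pass is enough for a constant factor, and Theorem IV.3(a) shows that it is needed.

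Our setting is narrower than that of [1] in two ways. We plan from a given initial state, rather than tabulate a feedback policy, and (A1) requires full actuation. The second restriction can be eased as follows.

**Remark IV.1.** Consider robots with additional states, such as heading or velocity, that start at rest, can remain at rest, and have speed at most $1$. Suppose that for every $\mu>0$ they can move from rest to rest between any two sufficiently close positions, in bounded time, while staying within $\mu$ of the first. The bounds are assumed uniform. Differential drives and speed-limited double integrators have this property. Apply Theorem IV.1 with $F_i=\mathcal B$ and radius $r+\mu<1/2$, sample the plan at a small constant step, and execute the hops synchronously. Each robot stays inside its enlarged body at the last sample. Under (A2) and (A3), this gives a plan of radius $r$ with arrival times $O(t_i+1)$.

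## V. Analysis

The upper bounds are obtained in three steps.

*Step 1:* We relax plans to fractional plans, which a linear program can find (Lemma V.1).

*Step 2:* We control how often robots visit each cell, by shortcuts and delays (Lemmas V.2 and V.3).

*Step 3:* We round fractional plans to collision-free plans (Theorems V.1 and V.2).

The proofs follow in Section VI. Theorem IV.3 is proved in the Appendix.

### A. Fractional plans

**Definition V.1.** A *fractional plan* for $t$ with *load* $\Lambda\ge1$ gives each robot a random curve $\gamma_i:\mathbb R\to\mathbb R^d$, with an explicitly listed finite support, such that:

- **(F1)** The curve equals $s_i$ on $(-\infty,0]$ and rests in $G_i$ on $[t_i,\infty)$. It has pace $1+O(\epsilon)$ and clearance $1-\delta$, and it is piecewise affine with $O(1/\Delta)$ pieces per unit time.
- **(F2)** For every cell $Q$ and integer $\tau$, $\sum_i\Pr[\gamma_i(\tau)\in Q]\le\Lambda$.

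**Lemma V.1.** There is a constant $\Lambda_0$ such that, in time polynomial in the input size, $\max_it_i$ and $1/\epsilon$, one can either conclude that $t\notin E_1$ or find a fractional plan for $t$ with load $\Lambda_0$.

### B. Shortcuts and delays

**Lemma V.2.** Let $\gamma$ satisfy (F1), and let $a<b$. One can compute a curve on some $[a,b']\subseteq[a,b]$ from $\gamma(a)$ to $\gamma(b)$, called the *shortcut*, with the following properties. It lies within $\delta$ of $\gamma([a,b])$, has pace $1+O(\epsilon)$, and has $O(1/\Delta)$ affine pieces per unit time. It is in any given cell at no more than $\nu=O(1)$ integer times.

An *itinerary* is a $2$-Lipschitz curve $y_i:\mathbb R\to\mathbb R^d$ together with a finite set of integer times, called its *marks*. For increasing maps $\sigma_i:\mathbb R\to\mathbb R$, called *clocks*, a cell $Q$ and an interval $J=[a,b)$, set
$$n_\sigma(Q,J)=\#\{(i,\tau):\ \tau\text{ is a mark of }i,\ y_i(\tau)\in Q,\ \sigma_i(\tau)\in J\}.$$
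The next lemma is a geometric version of the iterated random delays of [8], [10], with clock rates close to $1$.

**Lemma V.3.** For every $\beta>0$ there is a power of two $H_*=H_*(\beta,d)\ge1$ with the following property. Let $0<\zeta\le1/2$, $\bar\nu\ge1$ and $\rho\ge\beta\bar\nu\ln(1/\zeta)$, and let $H\ge1$ be a power of two. Suppose that $n_{\rm id}(Q,J)\le\rho H$ whenever $|J|=H$, and that each robot contributes at most $\bar\nu$ to each such count. Then piecewise affine clocks satisfying
$$0\le\sigma_i(\tau)-\tau\le2H,\qquad|\dot\sigma_i-1|\le\zeta,$$
$$n_\sigma(Q,J)\le2\rho H_*\quad\text{whenever }|J|=H_*$$
can be found in expected time polynomial in $H$ and the number of marks.

### C. Rounding

The following maneuver is related to the revolving areas of [6], [7]. Here the free balls around stationary robots may overlap, which lets robots stop between the starts of others.

**Lemma V.4.** Let $r<1/2$. Let stationary robots occupy a finite set $P$ of points at mutual distance at least $1$, each with clearance $2r$. Let another robot have a polygonal path with clearance $2r$, length $O(1)$ and $O(1)$ segments, whose endpoints are at distance at least $1$ from $P$.

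Then there is a collision-free motion of radius $r$, with duration $O(1)$ and speeds at most $1$, that takes this robot from the first endpoint to the second and returns all others to their places. Every robot that moves stays within $O(1)$ of the first endpoint.

**Theorem V.1.** Assume (A3) and $r<1/2$. A fractional plan for $t$ with $\epsilon=\epsilon_0$ and load $O(1)$ can be turned, in expected polynomial time, into a plan of radius $r$ meeting $O(1)\,t$.

**Theorem V.2.** There is a constant $c_0\in(0,1)$ such that the following holds. If
$$\Big(\frac r\epsilon\Big)^{d-1}\Big(\Lambda+\ln\frac1\epsilon\Big)\ln\frac1\epsilon\le c_0\Delta,\tag{4}$$
then a fractional plan for $t$ with load $\Lambda$ can be turned, in expected polynomial time, into a plan of radius $r$ meeting $(1+O(\epsilon))\,t$.

## VI. Proofs

### A. Preliminary

We use three known results.

**Chernoff bound.** If $S$ is a sum of independent variables in $[0,b]$ and $\mathbb ES\le\mu$, then $\Pr[S>(1+\eta)\mu]\le\exp(-\eta^2\mu/(3b))$ for $0<\eta\le1$.

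**Local lemma** (Moser and Tardos [14]). Consider finitely many events determined by independent variables. Suppose that each has probability at most $p$ and shares variables with at most $D$ events, including itself. If $epD\le1$, resampling finds an outcome that avoids all of them. The expected number of resamplings is at most the number of events.

**Selection theorem** (Harris and Srinivasan [15, Eq. (4)]). Let $a_1,\dots,a_N$ be random vectors in $[0,1]^n$ with explicitly listed finite supports. Suppose that always $\|a_i\|_1\le D$, and that every coordinate of $\sum_i\mathbb Ea_i$ is at most $\Lambda$, where $D\ge2$ and $\Lambda\ge1$. In expected polynomial time one can select a value of each $a_i$ so that every coordinate of the sum is $O(\Lambda+\log D)$.

### B. Fractional plans

*Proof of Lemma V.1:* Let $n_i=\lceil t_i/\Delta\rceil$ and $\Delta_i=t_i/n_i$. Build a layered graph for robot $i$. Layer $0$ is $\{s_i\}$ and layer $n_i$ is $G_i$. Every other layer consists of the points of a fixed cubic lattice, of covering radius $\epsilon\Delta$, that have clearance $1-\Delta$ and lie within $t_i+1$ of $s_i$. Join $x$ to a point $y$ of the next layer if
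$$\|y-x\|_{i,x}\le(1+9\epsilon/m)\Delta_i.$$

Traverse each arc in time $\Delta_i$. Arcs have length at most $2\Delta$, so every path through the layers has clearance $1-3\Delta$. By (2) it has pace $1+O(\epsilon)$. If $n_i\ge2$, then $\Delta_i\ge\Delta/2$. Hence every path satisfies (F1).

The linear program asks for a unit flow through each graph, subject to (F2) with $\Lambda=\Lambda_0$ for $0\le\tau\le\lceil\max_it_i\rceil$. These constraints are linear, because the position at a given time is determined by one arc. Decomposing the flows into paths gives a fractional plan.

It remains to show feasibility when $t\in E_1$. Take a plan of radius $1$ meeting $t$. Round each $x_i(k\Delta_i)$, $0<k<n_i$, to a nearest lattice point. This changes each increment by at most $4\epsilon\Delta_i$, so by (2) and (3) the rounded points form a path. The resulting curve stays within $4\Delta\le1$ of $x_i$. The original robots are disjoint unit balls, so a volume bound gives a constant $\Lambda_0$ for which (F2) holds. ∎

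### C. Shortcuts and delays

*Proof of Lemma V.2:* Put $\eta=m\delta/2$ and $u_0=a$. Let $u_{k+1}$ be the last time in $[u_k,b]$ at which $\gamma$ lies in $\gamma(u_k)+\eta\mathcal B$, and stop when $b$ is reached. If $u_{k+1}-u_k\le\eta/m$, keep this part of $\gamma$. Otherwise replace it by the segment between its endpoints, traversed in time $\eta/m$. Such a segment has pace at most $1$ and stays within $\eta$ of $\gamma(u_k)$. Concatenate the parts.

Every part except the last lasts at least $\eta/2$, which gives the bound on the number of pieces. Every part lasts at most $\delta/2$, so it contains at most one integer time and stays within $1$ of its starting point. The starting points are at mutual distance at least $\eta$. Hence only $O(\eta^{-d})$ parts meet a given cell. ∎

We always mark the integer times in the domain of a shortcut. Suppose that, for each robot, a shortcut of $\gamma_i$ is taken over a possibly random subinterval of a fixed interval $[a,b]$ with integer ends. If this shortcut meets $Q$, then $\gamma_i(\tau)$ is within $3$ of $Q$ for some integer $\tau\in[a,b]$. By (F2) and Lemma V.2,
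$$\mathbb E[\text{total number of marks in }Q]=O\big(\Lambda(b-a+1)\big).\tag{5}$$

*Proof of Lemma V.3:* If $H\le H_*$, the identity clocks suffice. Otherwise start from them and perform one stage for each $h=H,H/2,\dots,2H_*$. Stage $h$ adds to each clock a function $\theta_i$ with values in $[0,h]$ and Lipschitz constant $\zeta/h$. The first two conclusions therefore hold throughout.

Before stage $h$ we maintain
$$n_\sigma(Q,J)\le\rho_hh\quad\text{whenever }|J|=h,$$
where $\rho_H=\rho$ and $\rho_{h/2}=\rho_h(1+2/h)(1+h^{-1/4})$.

Put $L=h^2/\zeta$. For each robot, draw independent uniform phases in $\mathbb R/\mathbb Z$ at the multiples of $L$. Interpolate consecutive phases along the shorter arc to obtain $\phi_i(\tau)$. By rotation invariance, $\phi_i(\tau)$ is uniform for every $\tau$. Hence
$$\theta_i(\tau)=2h\operatorname{dist}(\phi_i(\tau),\mathbb Z)$$
is uniform on $[0,h]$, and its Lipschitz constant is at most $h/L=\zeta/h$.

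Let $J$ have integer ends and length $h/2+1$. Then
$$\mathbb E\,n_{\sigma+\theta}(Q,J)=\frac1h\int_Jn_\sigma\big(Q,[s-h,s)\big)\,ds\le\mu:=\rho_h\Big(\frac h2+1\Big).$$
The marks counted here lie in $J-[0,2H]$, an interval of length at most $3H$. The robots thus contribute independent amounts of at most $3\bar\nu$. Call $(Q,J)$ *bad* if its count exceeds $(1+h^{-1/4})\mu$. By the Chernoff bound, this has probability at most
$$\exp\big(-\rho\sqrt h/(18\bar\nu)\big)\le\zeta^{\beta\sqrt h/18}.$$

This event depends only on the phases adjacent to marks $\tau$ with $y_i(\tau)\in Q$ and $\sigma_i(\tau)\in J-[0,h]$. In particular, only polynomially many events can occur. Two events that share a phase involve marks of one robot at most $2L$ apart, so their cells and their intervals are within $O(L)$ of each other. Each event therefore shares phases with $O(L^{d+1})$ events.

Since $\zeta\le1/2$, for large $h$ we have
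$$L^{d+1}\zeta^{\beta\sqrt h/18}\le h^{2d+2}\,2^{\,d+1-\beta\sqrt h/18},$$
and the right side tends to $0$. So the local lemma applies at every stage if $H_*(\beta,d)$ is large enough. Choose phases for which no pair is bad. Every interval of length $h/2$ lies in one of the intervals $J$, so the invariant is maintained. For large $H_*$, the product of the factors $(1+2/h)(1+h^{-1/4})$ over all stages is at most $2$. ∎

### D. Rounding below half the radius

*Proof of Lemma V.4:* We first reroute the path around the open balls of radius $r$ centered at $P$. Their closures are disjoint. Consider a maximal subpath inside the ball around $p$. If it contains $p$, replace it by a great-circle arc between its ends. Otherwise project it radially onto the sphere, which maps each segment to an arc of length at most $\pi r$. The new path has length $O(1)$ and keeps distance at least $r$ from $P$. It lies within $r$ of the old path, so it has clearance $r$.

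For $\varrho\ge r$ and $\|u\|\ge r$, define
$$f(\varrho)=\max\{\varrho,\ 2r+2r(\varrho-r)\},\qquad\Phi(u)=f(\|u\|)\frac u{\|u\|}.$$
Then $f\ge2r$ and $0\le f(\varrho)-\varrho\le r$. Also $f(\varrho)=\varrho$ for $\varrho\ge r+r/(1-2r)$. The function $g(\varrho)=f(\varrho)-2r\varrho$ is positive and nondecreasing. By the Cauchy–Schwarz inequality,
$$\begin{aligned}\langle\Phi(u)-\Phi(u'),u-u'\rangle&\ge2r\|u-u'\|^2+\big(g(\|u\|)-g(\|u'\|)\big)\big(\|u\|-\|u'\|\big)\\&\ge2r\|u-u'\|^2.\end{aligned}$$
The final bound also holds for $\Phi_\lambda=(1-\lambda)\,\mathrm{id}+\lambda\Phi$, $0\le\lambda\le1$. Hence $\|\Phi_\lambda(u)-\Phi_\lambda(u')\|\ge2r\|u-u'\|$.

When the moving robot is at $z$, place the robot belonging to $p\in P$ at $z+\Phi_\lambda(p-z)$. Raise $\lambda$ from $0$ to $1$ while $z$ is at the first endpoint. Then move $z$ along the new path, and lower $\lambda$ to $0$ at the second endpoint.

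The robots of $P$ remain at least $2r$ apart. Each is displaced by at most $r$, so it stays in its workspace. Its distance from $z$ is at least $2r$, because either $\lambda=1$ or $\|p-z\|\ge1$. Only robots within $O(1)$ of $z$ are displaced. Finally, $\Phi$ is Lipschitz on its domain, so the motion can be run in time $O(1)$ with speeds at most $1$. ∎

*Proof of Theorem V.1:* We construct a motion with speeds at most $2$. Slowing it by $2/m$ then gives (1). Once a robot has been delivered to its goal, it stays there. By (A3), no other robot inside its own workspace can touch it, so it is ignored from then on.

The robots with $t_i\le1/4$ go first, simultaneously, along arbitrary curves from their supports. Every robot stays within $1/2$ of its start during this phase, so there is no collision.

Assign each remaining robot to the least $T\in\{1,2,4,\dots\}$ with $t_i\le T$. Then $T<4t_i$. We serve these classes in increasing order, while later classes wait at their starts. It suffices to serve class $T$ in time $O(T)$.

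*Paths and clocks.* Replace each curve of the class by its shortcut over $[0,T]$, extended by constants. It has clearance $1-2\delta\ge2r$. Give it the vector whose coordinate $Q$ is its number of marks in $Q$, divided by $\nu T$. This vector has entries in $[0,1]$ and sum at most $2$. By (5) and the selection theorem, we can select itineraries $y_i$ with at most $C_1T$ marks in each cell, where $C_1\ge1$ is a constant. Let $[0,b_i]$ be the domain of the selected shortcut and $g_i$ its endpoint.

Let $\rho\in(0,1)$ be a small constant, fixed below. Let $H=O(T)$ be the least power of two with $\rho H\ge C_1T$. Apply Lemma V.3 with $\zeta=1/2$, $\bar\nu=\nu$ and $\beta=\rho/\nu$. This gives clocks $\sigma_i$ and a constant $H_*$.

*Stopping points.* Put $\nu_1=3^d\nu+1$ and $h=3\nu_1H_*$. For $k\ge0$, let
$$I_{i,k}=\sigma_i^{-1}\big([kh,(k+1)h]\big).$$
Its length is between $2h/3$ and $2h$. We choose a stopping point $a_{i,k}\in y_i(I_{i,k})$, and we set $a_{i,-1}=s_i$. If $I_{i,k}$ meets $[b_i,\infty)$, take $a_{i,k}=g_i$. Otherwise, if it meets $(-\infty,0]$, take $a_{i,k}=s_i$.

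In the remaining case $I_{i,k}\subset(0,b_i)$. Every closed subinterval of length $\nu_1$ then contains a time at which $y_i$ is at distance at least $1$ from all starts. Indeed, the open unit balls around the starts are disjoint, so otherwise $y_i$ would remain in one of them. That ball meets at most $3^d$ cells and would contain more than $3^d\nu$ marks of $y_i$, a contradiction.

Choose $H_*$ such subintervals of $I_{i,k}$, separated by gaps of length $\nu_1$, and one such time in each. These times are the *candidates* for $(i,k)$. Candidates $u$ for $(i,k)$ and $u'$ for $(j,k')$ *conflict* if
$$i\ne j,\qquad|k-k'|\le1,\qquad\|y_i(u)-y_j(u')\|<1.$$

Fix $u$ and charge each conflicting $u'$ to the mark $\lfloor u'\rfloor$ of robot $j$. This mark lies within distance $3$ of $y_i(u)$, and its clock value lies in $[(k-1)h-2,(k+2)h]$. Each mark is charged at most three times. By Lemma V.3, each candidate has at most $C_2\rho h$ conflicts, where $C_2\ge1$ depends only on $d$.

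Now fix $\rho=1/(6eC_2\nu_1)$, so that this bound equals $H_*/(2e)$. We use Alon's argument for independent transversals [16]. Pick a uniform candidate independently for each $(i,k)$. A given conflicting pair is picked with probability $H_*^{-2}$, and this event shares variables with at most $H_*^2/e$ events. The local lemma gives a choice without conflicts, which defines the remaining $a_{i,k}$. Together with (A2) and (A3), we obtain
$$\|a_{i,k}-a_{j,k'}\|\ge1\qquad(i\ne j,\ |k-k'|\le1).\tag{6}$$
Every $a_{i,k}$ is also at distance at least $1$ from the starts of all other robots.

*Execution.* In round $k$, each undelivered robot of the class moves from $a_{i,k-1}$ to $a_{i,k}$. The corresponding portion of $y_i$ has length $O(1)$ and $O(1)$ segments. By (6), Lemma V.4 applies to this move, whichever of the other robots have already moved in the round.

Color the robots greedily so that two robots of the same color have points $a_{i,k-1}$ farther apart than a large constant. These points are at mutual distance at least $1$, so $O(1)$ colors suffice. The maneuvers of one color take place in regions more than $1$ apart and can run simultaneously. Each round therefore takes time $O(1)$. Since $\sigma_i(b_i)\le T+2H$, the class is delivered after $O(T)$ rounds. ∎

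### E. Rounding with a factor close to one

*Proof of Theorem V.2:* Write $\kappa=\Lambda+\ln(1/\epsilon)$ and $t_i'=(1+10\epsilon)t_i$. We first construct curves $z_i$ from $s_i$, with pace $1+O(\epsilon)$ and clearance $1-2\delta$, that rest at their goals from time $t_i'$ on. They will put at most
$$K=O\big(\kappa\log(1/\epsilon)\big)\tag{7}$$
robots in any unit ball at any time. We then separate the robots by offsets.

*Short deadlines.* For the robots with $t_i\le1/\epsilon$, apply the selection theorem to the indicators of $\gamma_i(\tau)\in Q$, for integers $0\le\tau\le1/\epsilon$. Let $z_i$ be the selected curve. These robots contribute $O(\kappa)$ to (7).

*Long deadlines.* Group the other robots into classes $T/2<t_i\le T$, where $T>1/\epsilon$ is a power of two. Fix a class and put $H=\epsilon T$. A robot may have to wait on its way, so we must also bound the space taken by waiting robots.

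For each robot, draw $U$ uniformly from $\{0,\dots,H-1\}$, independently of $\gamma_i$. Put $u_k=U+(k-1)H$ for $0\le k\le1/\epsilon+1$. On the $k$th window $[u_{k-1},u_k]$, let $y_i$ run the shortcut of $\gamma_i$ and then wait at $\gamma_i(u_k)$. Extend $y_i$ by constants.

Give this random itinerary two coordinates for each pair $(Q,k)$:

- the indicator of $\gamma_i(u_k)\in Q$;
- the number of marks of the $k$th shortcut in $Q$, divided by $\nu H$.

The entries lie in $[0,1]$ and have sum $O(1/\epsilon)$. Summed over the robots, a coordinate of the first kind has expectation at most $\Lambda$, by (F2). A coordinate of the second kind has expectation $O(\Lambda)$, by (5), because the $k$th window lies in $[(k-2)H,kH]$.

By the selection theorem, we can select itineraries so that, for each $(Q,k)$, there are $O(\kappa)$ waiting robots and $O(\kappa H)$ marks. An interval of length $H$ meets windows with only $O(1)$ different indices, and at most three windows of any one robot. So Lemma V.3 applies with $\zeta=\epsilon$, $\bar\nu=3\nu$, $\beta=1$, and $\rho$ a large constant multiple of $\kappa$. Set
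$$z_i(\tau)=y_i\big(\sigma_i^{-1}(\tau-2H)\big).$$
This curve has pace $1+O(\epsilon)$. It equals $s_i$ for $\tau\le H$. It rests at its goal for $\tau\ge t_i+5H$, and $t_i+5H\le t_i'$.

To verify (7), fix $\tau$ and a unit ball. By (A2), the ball contains only $O(1)$ robots, over all classes, that are at their starts or goals. For any other robot of the class in the ball, consider $u=\sigma_i^{-1}(\tau-2H)\in[\tau-4H,\tau-2H]$.

- If $y_i$ is waiting at time $u$, its window has one of $O(1)$ indices. There are $O(\kappa)$ such robots.
- If $y_i$ is on a shortcut at time $u$, then $\lfloor u\rfloor$ is a mark. Its position is within $2$ of the ball, and its clock value is within $2$ of $\tau-2H$. By Lemma V.3 there are $O(\rho H_*)=O(\kappa)$ such robots.

Class $T$ is away from its starts and goals only during $[\epsilon T,2T]$. Thus only $O(\log(1/\epsilon))$ classes are active at once, and (7) follows.

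*Offsets.* Replace $z_i$ by its affine interpolation at the times in $\Delta\mathbb Z\cap[0,t_i']$ and at $t_i'$. By (3), its pace is still $1+O(\epsilon)$. It moves by at most $2\Delta$, so (7) persists and it has clearance $1-3\delta$.

Let $w_i$ be piecewise affine with knots at the times $k/8$. If $k\ge1$ and $(k+1)/8\le t_i'$, draw $w_i(k/8)$ independently and uniformly from $\epsilon\mathcal B$. Set all other knot values to zero. Let $x_i=z_i+w_i$. Then $x_i(0)=s_i$, and $x_i$ rests at its goal from time $t_i'$ on. Since $\|w_i\|\le\epsilon$ and $\|\dot w_i\|\le16\epsilon$, (2) shows that $x_i$ has pace $1+O(\epsilon)$. Condition (4) implies $r\le\epsilon\le1/8$, so $x_i$ has clearance $r$.

Consider a collision of robots $i$ and $j$ during the slot $[k/8,(k+1)/8]$. It is impossible in each of the following cases.

- If $k=0$, both robots are within $1/4+\epsilon$ of their starts.
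- If $t_i',t_j'<(k+2)/8$, both are within $1/2+\epsilon$ of their goals.
- If $\|z_i(k/8)-z_j(k/8)\|>1$, they stay at least $1/2-2\epsilon\ge2r$ apart.

In every other case one of the robots, say $i$, has random knot values at both ends of the slot. Cut the slot at its midpoint and at the breakpoints of $z_i$ and $z_j$. This gives $O(1/\Delta)$ intervals. On one of them, condition on all knot values except the value $\xi$ of $w_i$ at the nearer end of the slot. Then
$$x_i(\tau)-x_j(\tau)=p+\alpha(\tau)(q+\xi),$$
where $p,q$ are fixed vectors and $\alpha(\tau)\in[1/2,1]$ is the interpolation weight of $\xi$. A collision forces $\xi$ to lie within $4r$ of $-q+\mathbb Rp$, which is a line or a point. This has probability $O((r/\epsilon)^{d-1})$.

Each collision event $(i,j,k)$ therefore has probability $O((r/\epsilon)^{d-1}/\Delta)$. It shares knots only with events that involve $i$ or $j$ in the slots $k-1,k,k+1$. By (7) there are $O(K)$ of these. For small $c_0$, condition (4) allows the local lemma to remove all collisions. A common slowdown by $1+O(\epsilon)$ completes the proof. ∎

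### F. Proofs of Theorems IV.1 and IV.2 and Corollary IV.1

Theorem IV.1 follows from Lemma V.1 with $\epsilon=\epsilon_0$ and Theorem V.1.

For Theorem IV.2, use Lemma V.1 and Theorem V.2 with $\Lambda=\Lambda_0$. In general $\Delta=\Omega(\epsilon)$, so (4) holds when $\epsilon$ is a sufficiently large multiple of $r^{1-1/d}\ln(1/r)$. If $l=0$, then $\Delta$ is constant, and a sufficiently large multiple of $r\ln^2(1/r)$ suffices. In both cases, round $\epsilon$ up to a power of $1/2$. ∎

*Proof of Corollary IV.1:* Let $t=\sum_k\lambda_kt^{(k)}$ be a convex combination of vectors in $E_1$. Discretize a plan for each $t^{(k)}$ as in Lemma V.1, and let robot $i$ take its $k$th curve with probability $\lambda_k$. This gives load $\Lambda_0$ and expected deadlines $t_i$.

We apply the filtering idea of Lin and Vitter [17]. By Markov's inequality, the deadline of robot $i$ is at most $(1+\epsilon)t_i$ with probability at least $\epsilon/2$. Conditioning each robot on this event gives a fractional plan for $(1+\epsilon)t$ with load $2\Lambda_0/\epsilon$. Now apply Theorem V.1 with $\epsilon=\epsilon_0$, or Theorem V.2 with $\epsilon=\Theta(r^{1/4})$. In the latter case (4) holds for small $r$, because $(d+1)/4<d-1$; we decrease $r_0$ if necessary.

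For the weighted sum, give robot $i$ one layered graph for each deadline $T(1+\epsilon)^{-k}$, $k\ge0$, that is at least $\operatorname{dist}(s_i,G_i)$. Send a total of one unit of flow through these graphs. Minimize the weighted sum of expected deadlines, subject to (F2) with load $\Lambda_0$. The optimum is at most $1+\epsilon$ times the infimum in the statement. Filter and round as above. ∎

## VII. Conclusion

For fully actuated ball robots with individual obstacles and reserved goals, shrinking below half the radius makes every Pareto optimal arrival-time vector approximable within a constant factor, in time polynomial in the team size and the horizon. Above half the radius this is NP-hard. Further shrinking brings the factor arbitrarily close to $1$.

The constants are large and have not been optimized, and we report no experiments. The case $r=1/2$ is not settled. It also remains open whether the lower bound in Theorem IV.3(a) holds when all robots share one workspace.

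## References

[1] G. Zhao and M. Zhu, "Pareto optimal multi-robot motion planning," arXiv:1802.09099.

[2] J. E. Hopcroft, J. T. Schwartz and M. Sharir, "On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the 'warehouseman's problem'," *Int. J. Robotics Research*, vol. 3, 1984.

[3] D. Dayan, K. Solovey, M. Pavone and D. Halperin, "Near-optimal multi-robot motion planning with finite sampling," arXiv:2011.08944.

[4] P. K. Agarwal, B. Holmgren and A. Steiger, "Near-optimal min-sum multi-robot motion planning in a planar polygonal environment," *SODA*, 2026; arXiv:2510.21639.

[5] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Computing*, vol. 48, 2019.

[6] I. Solomon and D. Halperin, "Motion planning for multiple unit-ball robots in $\mathbb R^d$," arXiv:1807.05428.

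[7] P. K. Agarwal, T. Geft, D. Halperin and E. Taylor, "Multi-robot motion planning for unit discs with revolving areas," arXiv:2210.00123.

[8] F. T. Leighton, B. M. Maggs and S. B. Rao, "Packet routing and job-shop scheduling in O(congestion + dilation) steps," *Combinatorica*, vol. 14, 1994.

[9] A. Srinivasan and C.-P. Teo, "A constant-factor approximation algorithm for packet routing and balancing local vs. global criteria," *SIAM J. Computing*, vol. 30, 2001.

[10] T. Rothvoß, "A simpler proof for O(congestion + dilation) packet routing," arXiv:1206.3718.

[11] M. Mastrolilli and O. Svensson, "Hardness of approximating flow and job shop scheduling problems," *J. ACM*, vol. 58, 2011.

[12] Y. Disser, M. Klimm and E. Lübbecke, "Scheduling bidirectional traffic on a path," arXiv:1504.07129.

[13] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of web sources," *FOCS*, 2000.

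[14] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, 2010.

[15] D. G. Harris and A. Srinivasan, "The Moser–Tardos framework with partial resampling," *J. ACM*, vol. 66, 2019; arXiv:1406.5943.

[16] N. Alon, "The linear arboricity of graphs," *Israel J. Mathematics*, vol. 62, 1988.

[17] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," *STOC*, 1992.

[18] S. Khot, "Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring," *FOCS*, 2001.

[19] P. van Emde Boas, "The convenience of tilings," in *Complexity, Logic, and Recursion Theory*, 1997.

## Appendix

This appendix proves Theorem IV.3. Both constructions lie in a coordinate plane of $\mathbb R^d$, and their notation is local.

### A. Hardness above half the radius: Theorem IV.3(a)

We use the following theorem of Khot [18], in the bounded-degree form also used in [11]. For every sufficiently large constant $K$, there is a constant $D$ such that it is NP-hard to distinguish the following two cases for an $n$-vertex graph of maximum degree at most $D$:

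- the graph is $K$-colorable;
- it has no independent set of size $nK^{-(\log K)/25}$.

The idea of encoding independence by widely separated time scales comes from [11]. Here each vertex becomes a convoy, and each edge becomes a single track used in opposite directions. We may assume that $r<1$ and that $n$ is large. In this subsection, $O(\cdot)$ may depend on $A,K,D$.

*Construction.* Let the vertices be $1,\dots,n$. Properly color the edges with colors $\chi(e)\in\{1,\dots,2D\}$, and number them $e=1,\dots,M$ in nondecreasing order of color. Put
$$\ell_e=n^{\chi(e)+1},\qquad k=n^{2D+2}.$$
For the edge $e$, put $a=4e$. Its *hairpin* is the lattice path through
$$(a+1,1),\quad(a+1,\ell_e),\quad(a+2,\ell_e),\quad(a+2,1).$$

The *route* of vertex $v$ starts at $(-2k,-2v)$ and runs to the right along row $-2v$. It makes one excursion for each incident edge $e$.

- If $v$ is the smaller end of $e$, the route climbs column $a+1$, follows the hairpin, and descends column $a+2$ to its row.
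- If $v$ is the larger end, the route climbs column $a+2$ and follows the hairpin backwards. It continues through $(a+1,0)$, $(a,0)$, $(a,\ell_e+1)$ and $(a+3,\ell_e+1)$, and descends column $a+3$ to its row.

Each route is a simple path. Routes of nonadjacent vertices meet only at transversal crossings. Call $(0,-2v)$ the *gate* and $(4M+4,-2v)$ the *exit* of route $v$.

Vertex $v$ has $k$ robots. The $j$th starts at $(\frac12-2j,-2v)$. Its *track* is the route up to $(4M+4+j,-2v)$, followed by a spur down to its goal $(4M+4+j,-2v-\frac12)$.

Scale the picture by $20$ and round every corner by a quarter circle of radius $2$. Let $W_i$ be the closed unit neighborhood of the track of robot $i$, and let $F_i=\mathcal B$. Conditions (A1)–(A3) hold, and the instance has polynomial size. Set $T=160Kk$.

*If the graph is $K$-colorable, then $T\mathbf 1\in E_1$.* Serve the color classes one after another. The robots rest at midpoints of lattice edges. In one step, each undelivered robot of the current class advances through a lattice vertex to the next midpoint of its track.

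Robots of one convoy are at least two edges apart, and routes of one class share no edge. So no edge is used by two robots in a step. At most two robots need the same vertex, and they take turns. A step therefore takes time at most $40$. Before the corners are rounded, any two robots lie on disjoint edges or vertices of the lattice $10\mathbb Z^2$, and so are at least $10$ apart. After rounding they are at least $8$ apart.

A class needs at most $3k+O(n^{2D+1})\le4k$ steps, so all robots arrive by time $T$.

*If $AT\mathbf 1\in E_r$, then there is a large independent set.* The normal segments of a track do not meet within distance $2$ of it. Hence the center of a ball of radius $r$ in $W_i$ is within $1-r$ of the track. We identify the position of a robot with its nearest point on the track. This point moves continuously, with speed at most $2$. Since $2(1-r)<2r$, two robots never have the same position. In particular, they cannot pass each other on a common piece of track.

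Consider each robot only until it first reaches its exit. Its *departure* is its last time at the gate. Its *entry* to an incident edge $e$ is its last time at the near end of that hairpin. Its *passage* is the interval from the entry until it next reaches the far end. A passage lasts at least $\ell_e$.

Say that $v$ *holds* $e$ during the passages of its robots. The two ends of $e$ never hold it at the same time, because robots with overlapping opposite passages would have to meet. The times in $[0,AT]$ at which $v$ does not hold $e$ form at most $1+AT/\ell_e$ intervals, which we call *gaps*.

**Claim.** Only $O(\ell_e/n)$ robots of $v$ depart during any one gap $J$ of $e$.

*Proof:* Every such robot has its entry at time $\sup J$ or later. These robots keep their order until one of them reaches the exit, so the foremost one exits first. At its entry time, all of them have departed and none has exited. They therefore all lie between the gate and the near end of the hairpin.

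Every earlier edge $e'$ on this route has a smaller color, so $\ell_{e'}\le\ell_e/n$. This stretch of track thus has length $O(n+\ell_e/n)=O(\ell_e/n)$. A volume bound proves the claim. ∎

At most $C=C(d)$ robots of $v$ depart in any unit time interval, since at its beginning all their centers are within $3/2$ of the gate. Call a robot of $v$ with departure $\tau$ *good* if $v$ holds all its edges at time $\lfloor\tau\rfloor$. Any other robot departs during a gap or within one time unit after it. The number of robots of $v$ that are not good is therefore at most
$$\sum_{e\ni v}\Big(1+\frac{AT}{\ell_e}\Big)\,O\Big(\frac{\ell_e}n\Big)=O\Big(\frac kn\Big)\le\frac k2.$$

Consequently, each vertex holds all its edges at no fewer than $k/(2C)$ integer times. At any one time, the vertices that hold all their edges form an independent set. Averaging over the at most $2AT$ integer times gives an independent set of size at least
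$$\frac{nk}{4CAT}=\frac n{640\,CAK}.$$
For a sufficiently large constant $K$, this exceeds $nK^{-(\log K)/25}$. ∎

### B. Hardness near factor one: Theorem IV.3(b)

There is a fixed finite alphabet $\Sigma$, with fixed sets of forbidden horizontal and vertical pairs, for which the following tiling problem is NP-complete. Given a nonempty list of symbols at each point of an $n\times n$ grid, choose one symbol from each list without creating a forbidden pair. This is the standard encoding of the computation of a fixed nondeterministic machine; see [19].

*Construction.* We first build a $\mathbb Z^2$-periodic system of robots. Each has a start $s$ and a few *options*, which are motions $s+\tau w$ for $0\le\tau\le1$. Two options of different robots *meet* if they coincide at some time. This requires $\det(s-s',w-w')=0$.

At each $p\in\mathbb Z^2$ place a main robot. Its options have distinct rational velocities $u_a$, $a\in\Sigma$, of length $1/4$. Options of different main robots do not meet.

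For each forbidden pair $(a,b)$ in direction $e\in\{(1,0),(0,1)\}$, place a helper at each point $p+y$, with velocities
$$w_1=u_a-y/\tau_1,\qquad w_2=u_b+(e-y)/\tau_2.$$
Here $y\in(0,1)^2$ and $\tau_1,\tau_2\in(1/2,1)$ depend on $(a,b,e)$. The first option meets option $a$ of the main robot at $p$, at time $\tau_1$. The second meets option $b$ of the main robot at $p+e$, at time $\tau_2$.

We choose these parameters one helper type at a time so that no other meetings occur. For the first option at $p=0$ and an earlier option $(s',w')$, the relevant determinant is
$$\det(y-s',u_a-w')+\det(s',y)/\tau_1.$$
It vanishes identically only if $(s',w')=(0,u_a)$, which is the intended meeting. The second option is symmetric. Translates of one option never meet. The determinants $\det(p,w_1-w_2)$, for $p\ne0$, and $\det(w_1,w_2)$ do not vanish identically either. Velocities are bounded, so only finitely many conditions matter. A generic rational choice satisfies all of them and makes $w_1,w_2$ linearly independent.

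By periodicity, we can scale space by a constant so that options that do not meet stay at least $2$ apart. We can also make the starts, and the option endpoints, of different robots at least $2$ apart. Scale time to a constant duration $T$ so that all speeds are at most $1$.

Keep the main robots of the $n\times n$ grid, with the options on their lists, and the helpers for adjacent grid points. Let $W_i=\mathbb R^d$, and let $G_i$ consist of the endpoints of the options of robot $i$. Let $F_i$ be the convex hull of $m\mathcal B$ and its option velocities.

Each option velocity $w$ is a vertex of the convex hull of $0$ and the velocities of its robot. There are finitely many robot types. Hence, for a small enough constant $m$, there is a constant $c_1>0$ such that each $w$ has a linear functional $\varphi$ with
$$\varphi(w)=1,\qquad\varphi(v)\le1-c_1\|v-w\|\quad\text{for all }v\in F_i.\tag{8}$$
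Indeed, it suffices to check this on $m\mathcal B$ and on the other velocities, and then use convexity.

*Correctness.* Given a valid tiling, let the main robots follow the corresponding options. Each helper has an option that meets no chosen option. Hence $T\mathbf 1\in E_1$.

Conversely, let $c=c_1/(2T)$, and suppose that a plan of radius $r$ meets $(1+cr)T\mathbf 1$. If robot $i$ ends at $s_i+Tw$, then (8) gives
$$c_1\int_0^{(1+cr)T}\|\dot x_i-w\|\,d\tau\le(1+cr)T-\varphi(Tw)=crT.$$
So the robot stays within $r/2$ of the corresponding option throughout $[0,T]$. Since the robots are at least $2r$ apart, no two of these options meet. If the main robots had selected a forbidden pair, both options of its helper would meet a selected option. The selected symbols therefore form a valid tiling. ∎
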